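# How Many Neighbors Does the Fast Marching Tree Need? Exact Thresholds under Non-Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Marching Tree algorithm (FMT\*) is known to remain asymptotically optimal under either of two modifications: drawing its $n$ samples from a density that is bounded below, or connecting uniform samples to their $O(\log n)$ nearest neighbors. We show that these guarantees cannot be combined, and we determine how many neighbors the combination requires. Our setting is convergence in probability, for robustly feasible problems in fixed dimension $d\ge2$, with independent samples from a density that is bounded below everywhere and bounded above near the initial state. Then $k_n$ neighbors suffice for all such densities in $L^p$, $1\le p<\infty$, if and only if $k_n=\Omega\big((n^{1/d}/\log n)^{1/p}\big)$. For exponentially integrable densities the exact condition is $k_n/\log n\to\infty$, and for bounded densities it is $k_n\to\infty$. These are cases of one criterion, valid for every Orlicz space and also for $k$-nearest PRM\*. A second exact criterion covers densities that may be unbounded near the initial state. In particular, there is a fixed density on the obstacle-free cube, drawing 99% of its samples uniformly, on which every polylogarithmic neighbor rule fails to find any path, with probability tending to one.

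## 1 Introduction

A sampling-based motion planner rests on two choices: where to place samples, and which pairs of samples to try to connect. Prior knowledge usually enters through the first choice, by mixing informed samples with uniform ones. The second choice is often made by a nearest-neighbor rule, which adapts to the local density of samples. This paper studies how the two choices interact.

Karaman and Frazzoli (2011) showed that $k$-nearest PRM\* is asymptotically optimal (AO) for uniform samples and $k$ of order $\log n$. Janson, Schmerling, Clark, and Pavone (2015) introduced FMT\* and gave two extensions that concern us here. Their Section 5.1 shows that FMT\* with a connection radius is AO for every sampling density that is bounded below. Their Section 5.3 shows that $k$-nearest FMT\* is AO for uniform samples when $k=k_0\log n$ with $k_0>3^de(1+1/d)$. They suggest that this constant might be lowered to $3^de/d$. Their practical guidelines (Section 6.3.5) recommend the $k$-nearest version as the default, and also suggest non-uniform sampling.

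The first extension rests on the principle that extra samples do no harm, which is also used to justify learned sampling distributions (Ichter et al., 2018, Remark 1). The principle does not apply to nearest-neighbor rules, since extra samples displace existing neighbors.

Later work reduced the number of neighbors for evenly spread samples. Solovey and Kleinbort (2020) used percolation to show that, for uniform samples, a radius giving a constant expected number of neighbors yields a constant-factor approximation, provided a larger radius is used at the endpoints. Janson et al. (2018) obtained AO with any diverging number of neighbors for deterministic low-dispersion samples.

Non-uniform nearest-neighbor graphs have been studied mainly in statistics. Alamgir and von Luxburg (2012) analyzed their shortest paths for regular densities and $k\gg\log n$. The closest negative result we know of is due to Chaudhuri et al. (2014, Section 5.2). They give a density on the line whose *mutual* $k$-nearest-neighbor graph is disconnected with probability at least $1/2$ when $k$ is small compared with the ratio of the extreme density values. A planner in dimension $d\ge2$ does not need a connected graph, however. It needs one good route, and it has polynomially many to choose from.

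*Statement of Contributions*: We characterize the sequences $k_n$ for which $k$-nearest FMT\* is AO for all robustly feasible problems and all densities that are bounded below and lie in a given Orlicz space (Theorem 4.1). The main cases are as follows, and each entry is necessary and sufficient.

| Class of densities | Bounded near $x_{\rm init}$ | No condition near $x_{\rm init}$ |
|---|---|---|
| bounded | $k_n\to\infty$ | $k_n\to\infty$ |
| some exponential moment | $k_n/\log n\to\infty$ | $k_n/\log n\to\infty$ |
| $L^p$, $1<p<\infty$ | $k_n=\Omega\big((n^{1/d}/\log n)^{1/p}\big)$ | $k_n=\Omega(n^{1/p})$ |
| all densities | $k_n=\Omega(n^{1/d}/\log n)$ | $k_n=\Omega(n)$ |

Thus for bounded densities, including the uniform one, both the constant and the logarithm of Janson et al. (2015) can be removed. For the class of densities that they allow, no sublinear number of neighbors suffices. We also show that, with $k_0\log n$ neighbors and densities between $1/2$ and $D$, the worst-case number of samples needed to cross an empty cube is $e^{\Theta(D)}$.

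The lower bounds come from walls made of small clusters of samples, which block the graph without any obstacle. The matching upper bound shows that, with fewer clusters than such a wall uses, no arrangement of them can even lengthen the solution asymptotically.

*Organization*: Section 2 defines the problem. Section 3 recalls the algorithm and reduces its analysis to a question about neighbor graphs. Section 4 proves the thresholds, Section 5 gives two consequences, and Section 6 concludes. The lemmas of Section 4 are proved in the appendices.

*Notation*: $B(x;r)$ and $\bar B(x;r)$ are the open and closed Euclidean balls, $\mu$ is Lebesgue measure, and $\zeta_d$ is the volume of the unit ball. For a finite set $A$, $|A|$ is its cardinality. We write $u_n=\Omega(v_n)$ if $\liminf u_n/v_n>0$, allowing infinite values. "With high probability" (w.h.p.) means with probability tending to one. The letters $c$ and $C$ denote positive constants that are independent of $n$ and may change from line to line.

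## 2 Problem Setup

We follow Janson et al. (2015). Let $\mathcal X=[0,1]^d$ with $d\ge2$. The obstacle region $\mathcal X_{\rm obs}\supseteq\partial\mathcal X$ is closed, and $\mathcal X_{\rm free}$ is the closure of $\mathcal X\setminus\mathcal X_{\rm obs}$. A path is *feasible* if it lies in $\mathcal X_{\rm free}$ and joins $x_{\rm init}$ to the closure of an open set $\mathcal X_{\rm goal}\subseteq\mathcal X_{\rm free}$. The optimal length is $c^*<\infty$.

We call a problem *robust* if there are feasible paths at positive distance from $\mathcal X_{\rm obs}$ whose lengths approach $c^*$. Every $\delta$-robustly feasible problem in the sense of Janson et al. is robust. All our counterexamples use the *empty cube*:
$$\mathcal X_{\rm obs}=\partial\mathcal X,\qquad x_{\rm init}=(\tfrac16,\tfrac12,\dots,\tfrac12),\qquad \mathcal X_{\rm goal}=B\big((\tfrac56,\tfrac12,\dots,\tfrac12);\tfrac1{10}\big).$$
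This problem satisfies all of their hypotheses, so our results hold under either definition.

The set $V$ consists of $x_{\rm init}$ and $n$ independent samples from a density $\varphi$ on $\mathcal X_{\rm free}$. The density is *admissible* if it is bounded below by a positive constant. Let $c_n$ be the length returned by a planner, with $c_n=\infty$ on failure. The planner is *AO* if $c_n\to c^*$ in probability.

A *Young function* is a convex function $\Phi:[0,\infty)\to[0,\infty]$ with $\Phi(0)=0$ that is finite near zero and not identically zero. Both $\Phi(t)$ and $\Phi(t)/t$ are then nondecreasing. The *Orlicz space* $L^\Phi$ contains $\varphi$ if $\int\Phi(\varphi/A)<\infty$ for some $A>0$. The choice $\Phi(t)=t^p$ gives $L^p$, and $\Phi(t)=e^t-1$ gives the exponentially integrable functions. Taking $\Phi=0$ on $[0,1]$ and $\Phi=\infty$ elsewhere gives $L^\infty$.

## 3 The $k$-Nearest FMT\* Algorithm

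### 3.1 High-Level Description

Let $N(x)$ be the set of the $k$ points of $V\setminus\{x\}$ nearest to $x$. Almost surely there are no ties. Points $x$ and $y$ are *mutual neighbors* if $y\in N(x)$ and $x\in N(y)$. The graph $G_k$ joins $x$ and $y$ if at least one of these two relations holds. The $k$-nearest PRM\* algorithm returns a shortest collision-free path in $G_k$ from $x_{\rm init}$ to the goal.

The $k$-nearest FMT\* algorithm grows a tree with cost-to-arrive $c(\cdot)$. Initially $x_{\rm init}$ is *open* and all other points are *unvisited*. Each iteration proceeds as follows.

1. Extract the open node $z$ of least cost. If $z\in\mathcal X_{\rm goal}$, return its tree path. If no node is open, report failure.
2. For each unvisited mutual neighbor $x$ of $z$, find the open node $y\in N(x)$ minimizing $c(y)+\|y-x\|$. If $\overline{yx}$ is collision-free, make $y$ the parent of $x$.
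3. Open the newly connected nodes and permanently *close* $z$.

### 3.2 Basic Properties and Intuition

Every tree edge is a collision-free edge of $G_k$, so
$$c^*\le c_n^{\rm PRM^*}\le c_n^{\rm FMT^*}.\tag{1}$$
It therefore suffices to prove positive results for FMT\* and negative results for $G_k$.

The following lemma controls the lazy collision check for every $k$. It sharpens an argument of Janson et al. (2015, Appendix F), from which the second case of the proof is taken.

**Lemma 3.1 (Chains of mutual neighbors).** *Let $x_0=x_{\rm init},x_1,\dots,x_m$ be points of $V$ with $x_m\in\mathcal X_{\rm goal}$. Suppose that consecutive points are mutual neighbors and that no ball $\bar B(x_i;\|x_i-x_{i-1}\|)$ meets $\mathcal X_{\rm obs}$. Then $c_n^{\rm FMT^*}\le\sum_i\|x_i-x_{i-1}\|$.*

*Proof.* Run the algorithm without its goal test, and set $c(x)=\infty$ for points that are never connected. Nodes are extracted in nondecreasing order of cost, so the actual algorithm returns the least cost of a goal node. It suffices to prove $c(x)\le c(u)+\|u-x\|$ for $u=x_{i-1}$ and $x=x_i\ne x_{\rm init}$, assuming $c(u)<\infty$.

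Suppose first that $x$ is unvisited when $u$ is extracted. The selected parent $y$ satisfies $c(y)+\|y-x\|\le c(u)+\|u-x\|$ and $c(y)\ge c(u)$. Hence $\|y-x\|\le\|u-x\|$. The edge is therefore collision-free, and the bound follows.

Otherwise $x$ was connected in an earlier iteration, with extracted node $z$. Let $v$ be the last node on the final tree path to $u$ that was in the tree when that iteration began. Then $v$ was open, since it either equals $u$ or had a child still to come. By the triangle inequality, $c(v)+\|v-x\|\le c(u)+\|u-x\|$. If $v\in N(x)$, then $v$ was a candidate parent and we are done. If not, then $\|z-x\|\le\|v-x\|$ and $c(z)\le c(v)$, so the candidate $z$ gives the bound. ∎

The intuition behind the thresholds is as follows. A tight cluster of more than $k$ samples has all its neighbors inside itself, and it fills the neighbor lists of nearby samples. A layer of such clusters, spaced more closely than $n^{-1/d}$, can be crossed only where a background sample happens to fall between them. Since there are about $n^{1-1/d}$ places to try, about $\log n$ layers are needed to stop every attempt. A wall therefore requires density of order $k$ on a set of volume of order $n^{-1/d}\log n$.

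## 4 Analysis of $k$-Nearest FMT\*

### 4.1 Exact Thresholds

The following theorem is our main result.

**Theorem 4.1 (Number of neighbors needed for AO).** *Let $\Phi$ be a Young function and let $1\le k_n\le n$. The following statements hold for both $k_n$-nearest FMT\* and $k_n$-nearest PRM\*.*

*(a) The planner is AO for every robust problem and every admissible density in $L^\Phi$ that is bounded near $x_{\rm init}$ if and only if*
$$\Phi(ak_n)=\Omega\big(n^{1/d}/\log n\big)\quad\text{for every }a>0.$$

*(b) The planner is AO for every robust problem and every admissible density in $L^\Phi$ if and only if*
$$\Phi(ak_n)=\Omega(n)\quad\text{for every }a>0.$$

*If either condition fails, then for any $\eta\in(0,1)$ there is a density $\varphi\ge1-\eta$ of the corresponding class on the empty cube with the following property. For infinitely many $n$, the planner reports failure with probability at least $1-1/n$ in case (a), and at least $1/2$ in case (b).*

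The proof uses two results. The first, proved in Section 4.2, allows the density to depend on $n$. The second is proved in Appendix A.

**Theorem 4.2 (Tail criterion for AO).** *Fix a robust problem, a number $\lambda>0$, and a ball $B_0$ centered at $x_{\rm init}$. Let $k_n\to\infty$, and draw the $n$ samples from a density $\varphi_n\ge\lambda$. Suppose that for every $a>0$,*
$$\int_{\{\varphi_n>ak_n\}}\varphi_n=o\Big(\frac{k_n\log n}{n^{1/d}}\Big),\qquad \int_{B_0\cap\{\varphi_n>ak_n\}}\varphi_n=o\Big(\frac{k_n}{n}\Big).\tag{2}$$
*Then $k_n$-nearest FMT\* is AO.*

**Lemma 4.3 (Walls of samples).** *There are constants $A_0,C_0,N_0$, depending only on $d$, such that the following holds in the empty cube for all integers $N\ge N_0$ and $k\ge1$.*

*(a) For every interval $I\subseteq[\frac13,\frac23]$ of length $C_0N^{-1/d}\log N$, there are a closed set $W\subseteq I\times[0,1]^{d-1}$ and a function $0\le\psi\le A_0k\mathbf 1_W$ with this property. If $\psi\le\varphi\le\psi+1$ on $W$ and $N\le n\le2N$, then $G_k$ joins $x_{\rm init}$ to the goal with probability at most $1/n$.*

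*(b) The same holds, with $1/2$ in place of $1/n$, for a closed set $W\subseteq B(x_{\rm init};C_0N^{-1/d})\setminus\{x_{\rm init}\}$.*

*Proof of Theorem 4.1.* Put $\tau_n=n^{-1/d}\log n$ in case (a) and $\tau_n=1/n$ in case (b). The condition reads $\liminf\Phi(ak_n)\tau_n>0$ for every $a>0$.

Suppose that it holds. Since $\Phi$ is finite near zero, $k_n\to\infty$. Choose $A$ with $\int\Phi(\varphi/A)<\infty$. Monotonicity of $\Phi(t)/t$ gives
$$\int_{\{\varphi>ak_n\}}\varphi\le\frac{ak_n}{\Phi(ak_n/A)}\int_{\{\varphi>ak_n\}}\Phi(\varphi/A)=o(k_n\tau_n),$$
because the last integral tends to zero by dominated convergence. If $\Phi(ak_n/A)=\infty$, the left side is zero. In case (b) this proves both parts of (2). In case (a) it proves the first part, and the second integral in (2) vanishes for small $B_0$ and large $n$. Theorem 4.2 and (1) give AO.

Suppose now that $\Phi(ak_n)\tau_n\to0$ along a subsequence, for some $a>0$. Convexity gives $k\le C(1+\Phi(ak))$, so $k_n\tau_n\to0$ along the same subsequence. We can thus choose $n_1<n_2<\cdots$ making
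$$\sum_j\big(k_{n_j}+\Phi(ak_{n_j})\big)\tau_{n_j}$$
as small as we wish. Apply Lemma 4.3 with $N=n_j$ and $k=k_{n_j}$ to obtain $W_j$ and $\psi_j$, with $\mu(W_j)\le C\tau_{n_j}$. The sets $W_j$ can be made disjoint. In case (a) we use disjoint intervals, and in case (b) we let $n_j$ grow fast enough. Define
$$\varphi=1-\sum_j\int\psi_j+\sum_j\psi_j.\tag{3}$$
If the sum above is small enough, $\varphi$ is a density with $\varphi\ge1-\eta$, and $\psi_j\le\varphi\le\psi_j+1$ on $W_j$. In case (a) it is constant near $x_{\rm init}$. For large $A\ge(A_0+1)/a$,
$$\int\Phi(\varphi/A)\le\Phi(1/A)+C\sum_j\Phi(ak_{n_j})\tau_{n_j}<\infty.$$
Lemma 4.3 gives the stated failure probabilities at $n=n_j$. ∎

### 4.2 Asymptotic Optimality

*Proof of Theorem 4.2.* We may assume $x_{\rm init}\notin\mathcal X_{\rm goal}$. Write $k=k_n$, fix $\varepsilon\in(0,1/10)$, and put $\alpha=9^{-d}\varepsilon^2$. Throughout, $n$ is large. We construct polynomially many nearly optimal routes, and show that most of them can be followed with probability at least $n^{-1/4}$, independently of one another.

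**A tube around a good path.** Take a nearly optimal path at positive distance from the obstacles and extend it slightly into the goal. Replace it by a simple polygonal path and round the corners. This gives a smooth embedded unit-speed arc $\sigma:[0,L]\to\mathcal X\setminus\mathcal X_{\rm obs}$ from $x_{\rm init}$ into $\mathcal X_{\rm goal}$, with $L\le c^*+\varepsilon$. Extend $\sigma$ slightly backward, choose a smooth orthonormal normal frame $\nu_1,\dots,\nu_{d-1}$, and set
$$\Psi(t,y)=\sigma(t)+\sum_iy_i\nu_i(t)\qquad\text{on }Q=[-w,L]\times[-w,w]^{d-1}.$$
Fix $0<w\le\min(\varepsilon,L/4)$ so small that:

- $\Psi$ embeds $Q$ in $\mathcal X\setminus\mathcal X_{\rm obs}$;
- the singular values of $D\Psi$ lie in $[1-\varepsilon,1+\varepsilon]$, and $|\det D\Psi|\in[\frac12,2]$;
- $\Psi$ maps $[-w,w]^d$ into $B_0$, and $Q\cap\{t\ge L-w\}$ into the goal.

We work in $Q$ from now on, so that $x_{\rm init}$ is the origin. On $Q$ the samples have density $f=(\varphi_n\circ\Psi)|\det D\Psi|\ge\lambda/2$.

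**Splitting the samples.** Let $a>0$ and $M>0$ be constants, to be chosen in Lemma 4.4, and set
$$h=Mn^{-1/d},\qquad K=\lfloor k/4\rfloor,\qquad\beta=\lambda/8.$$
Extend the samples to an infinite independent sequence. Independently, let $N_-$ and $N_+-N_-$ be independent Poisson variables with means $n/2$ and $3n/2$. W.h.p. $N_-\le n\le N_+$.

The points in $Q$ with index at most $N_+$ form a Poisson process $\Pi$ of intensity $2nf$. By independent marking, we split $\Pi$ into four independent Poisson processes:

- the *excess* process $Y$, of intensity $2n(f-2ak)_+$;
- two processes $P$ and $P'$, each of intensity $\beta n$, that use only indices at most $N_-$;
- the remaining points.

This is possible because $\min(f,2ak)/2\ge2\beta$. The process $\Pi\setminus Y$ has intensity at most $4akn$.

Call a step between distinct points $u,v\in\{0\}\cup P\cup P'$ *safe* if each of $B(u;2\|u-v\|)$ and $B(v;2\|u-v\|)$ lies in $Q$ and contains at most $k$ points of $\Pi\cup\{0\}$. By the bounds on $D\Psi$, the image of the first ball contains $\bar B(\Psi(u);\|\Psi(u)-\Psi(v)\|)$, and likewise for the second. Hence, when $N_-\le n\le N_+$, a safe step maps to a pair of mutual neighbors that satisfies the obstacle condition of Lemma 3.1.

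**The effect of the excess points.** For $x\in\mathbb R^d$, let $R(x)$ be the minimum of $1$ and the distance from $x$ to its $K$-th nearest point of $Y$. Set $R=1$ if $|Y|<K$. The function $R$ is positive and 1-Lipschitz, and $B(x;R(x))$ contains fewer than $K$ points of $Y$. Define
$$r=\min(h,R/10),\qquad g=h^{1/2}r^{-3/2}\,\mathbf 1_{\{R<17h\}},\qquad Z=\{R<12h\}.$$
Here $r$ is the step length that we will use, and the integral of $g$ along a route will bound the difficulty of following it.

Since $f>2ak$ implies $\varphi_n\circ\Psi>ak$, condition (2) and Markov's inequality give
$$\mathbb E|Y|/K=o(n^{1-1/d}\log n),\tag{4}$$
$$R\ge w/4\ \text{ on }[-3w/4,3w/4]^d\qquad\text{w.h.p.}\tag{5}$$
For (5), note that the expected number of points of $Y$ in $[-w,w]^d$ is $o(K)$.

We hold the points $S=P'\cap Z$ in reserve and put $F=\Pi\setminus(Y\cup S)$. Given $Y$, the process $S$ is Poisson of intensity $\beta n$ on $Z\cap Q$, and it is independent of $(P,F)$.

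**A percolation model.** Let $\theta$ be uniform on $[0,1)^d$, independent of everything else. Place the site $s\in\mathbb Z^d$ at $p(s)=h(s+\theta)$. A *lattice path* moves between sites at Euclidean distance one, and we identify it with the corresponding polygonal curve. Two sites are *∗-adjacent* if their $\ell^\infty$ distance is one.

A site $s$ is *usable* if $B(p(s);\varepsilon h)$ contains a point of $P$ and $B(p(s);10dh)$ contains at most $K$ points of $F$. Sites with $B(p(s);\varepsilon h)\not\subseteq Q$ are declared usable, and our routes will not reach them. A *cluster* is a ∗-connected component of unusable sites. Let $\mathcal C(s)$ be the cluster containing $s$, or the empty set if $s$ is usable. A site is *exposed* if, for every cluster, some lattice path joins the site to infinity while avoiding that cluster.

We need three lemmas, whose proofs are in Appendix B.

**Lemma 4.4 (Detours).** *The constants $M$ and $a$ can be chosen so that, conditionally on $Y$ and $\theta$, every site $s$ satisfies*
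$$\mathbb P(|\mathcal C(s)|\ge j)\le\alpha^j\quad(j\ge0),\qquad\mathbb P(s\text{ is not exposed})\le2\alpha.$$
*Moreover, if a lattice path $\gamma$ has exposed ends, they are joined by a self-avoiding lattice path of usable sites, each of which lies on $\gamma$ or is ∗-adjacent to a cluster meeting $\gamma$.*

**Lemma 4.5 (Following one route).** *Condition on $Y,\theta,P,F$, and assume the event in (5). Let $\pi$ be a nontrivial self-avoiding lattice path of usable sites that starts at site $0$ and stays at distance at least $w/4$ from $\partial Q$. There is an event $E_\pi$, determined by the points of $S$ within distance $4h$ of $\pi$, such that*
$$\mathbb P(E_\pi)\ge\exp\Big(-C_1\int_\pi g\Big),$$
*where $C_1$ depends only on $d,\lambda,\varepsilon,M$. On $E_\pi$, a chain of safe steps joins the origin to a point within $h$ of the end of $\pi$. Its length is at most $(1+5\varepsilon)\operatorname{length}(\pi)+2\sqrt d\,h$.*

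**Lemma 4.6 (Total difficulty).** *Summing over all lattice edges $e$,*
$$\mathbb E\sum_e\int_eg=o(n^{1-1/d}\log n).$$

**Choosing among many routes.** Let $m=\lfloor(L-w/2)/h\rfloor$. For each $b\in\mathbb Z^{d-1}$ with $\|b\|_\infty\le w/(2h)$, define a route $\gamma_b$. Its *initial part* is a shortest lattice path from $0$ to $(0,b)$, and its *straight part* runs from $(0,b)$ to $(m,b)$. Its number of sites satisfies $h|\gamma_b|\le L+dw$.

Let $\omega(v)$ be the sum of $\int_eg$ over the edges at site $v$, and set
$$J_b=\sum_{s\text{ in the straight part of }\gamma_b}\ \ \sum_{v:\ \|v-s\|_\infty\le|\mathcal C(s)|}\omega(v).$$
The straight parts are disjoint, and $\omega$ is determined by $Y$ and $\theta$. Lemmas 4.4 and 4.6 therefore give
$$\sum_b\mathbb EJ_b\le\sum_v\mathbb E\,\omega(v)\sum_s\alpha^{\|v-s\|_\infty}=o(n^{1-1/d}\log n).$$
There are $\Theta(n^{1-1/d})$ routes, so the average of $\mathbb EJ_b$ is $o(\log n)$. Partition the indices $b$ by their coordinatewise residues modulo $\lceil\log^2n\rceil$. Choose a class $\mathcal B$ whose average is at most the overall average. Since $d\ge2$, we have $|\mathcal B|\ge n^{2/5}$.

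Call $b\in\mathcal B$ *good* if
$$(m,b)\text{ is exposed},\qquad\sum_{s\in\gamma_b}|\mathcal C(s)|\le\sqrt\alpha\,|\gamma_b|,\qquad C_1J_b\le\tfrac14\log n.$$
Since $\mathbb E|\mathcal C(s)|\le2\alpha$, Markov's inequality bounds the expected fraction of indices that are not good by $2\alpha+2\sqrt\alpha+o(1)$. Only $O(n)$ sites can be unusable and $\alpha<e^{-2}$, so w.h.p. every cluster has at most $\log n$ sites. Thus, with probability at least $1-10\sqrt\alpha-o(1)$, all of the following hold:

- at least half of $\mathcal B$ is good;
- site $0$ is exposed;
- all clusters have at most $\log n$ sites;
- the event in (5) occurs.

Condition on values of $Y,\theta,P,F$ with these properties. For each good $b$, Lemma 4.4 turns $\gamma_b$ into a self-avoiding path $\pi_b$ of usable sites. This path stays within $O(h\log n)$ of $\gamma_b$, and
$$\operatorname{length}(\pi_b)\le(1+3^d\sqrt\alpha)\,h|\gamma_b|\le(1+\varepsilon)(L+dw).$$
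Each site $v$ of $\pi_b$ satisfies $\|v-s\|_\infty\le|\mathcal C(s)|$ for some $s\in\gamma_b$. By (5), neither $Z$ nor the support of $g$ comes within $O(h\log n)$ of an initial part. Consequently $\int_{\pi_b}g\le J_b$, and Lemma 4.5 gives $\mathbb P(E_{\pi_b})\ge n^{-1/4}$.

The straight parts indexed by $\mathcal B$ are at least $h\log^2n$ apart. The events $E_{\pi_b}$ thus depend on $S$ in disjoint subsets of $Z$, and they are independent. The probability that none occurs is at most
$$(1-n^{-1/4})^{n^{2/5}/2}\to0.$$

Map a successful chain by $\Psi$. It ends in the goal, so by Lemma 3.1,
$$c_n\le(1+\varepsilon)^2(1+5\varepsilon)\big(c^*+(d+1)\varepsilon\big)+o(1)$$
with probability at least $1-2\varepsilon-o(1)$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## 5 Extensions

### 5.1 Failure at Every Large Sample Size

The counterexamples of Theorem 4.1 depend on the sequence $k_n$ and act along a subsequence. Slightly below the threshold, one density defeats all rules at all large sample sizes.

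**Corollary 5.1 (One density for all rules).** *Let $\eta\in(0,1)$. On the empty cube there is a density $\varphi\ge1-\eta$, constant outside $[\frac13,\frac23]\times[0,1]^{d-1}$, with the following property. For all large $n$ and all $k\le n^{1/d}/\log^3n$, both $k$-nearest planners fail with probability at least $1-1/n$. If the range is reduced to $k\le2^{\sqrt{\log_2n}}$, the density can be taken in $L^p$ for every $p<\infty$.*

*Proof.* For $j\ge j_0$, apply Lemma 4.3(a) with $N=2^j$ and $k=K_j$, where $K_j$ is the largest value of $k$ allowed for $n\in[2^j,2^{j+1}]$. The $j$-th wall has thickness $O(j2^{-j/d})$. In the first case, $K_j\,j2^{-j/d}=O(j^{-2})$. In the second case, $\sum_jK_j^p\,j2^{-j/d}<\infty$ for every $p$. For large $j_0$ the walls fit disjointly, and (3) defines the required density. Finally, $G_k\subseteq G_{K_j}$ for $k\le K_j$. ∎

These densities are admissible, so the guarantee of Janson et al. (2015, Section 5.1) for FMT\* with a connection radius applies to them.

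### 5.2 Sample Complexity for Bounded Densities

For a fixed bounded density, the logarithmic rule is AO. It can nevertheless require exponentially many samples.

**Corollary 5.2 (Exponential dependence on the peak density).** *Fix $k_0>0$ and let $k_n=\lceil k_0\log n\rceil$. The following statements hold for both planners.*

*(a) There are $c>0$ and $n_0$, depending only on $d$ and $k_0$, such that for every $D\ge2$ some density with $\frac12\le\varphi\le D$ on the empty cube causes failure with probability at least $1-1/n$ for every $n\in[n_0,e^{cD}]$.*

*(b) For every robust problem and all $\lambda,\varepsilon>0$, there is a constant $C$ such that $\mathbb P(c_n>c^*+\varepsilon)\le\varepsilon$ whenever $\lambda\le\varphi\le D$ and $n\ge e^{CD}$.*

*Proof.* For (a), use the preceding construction with $\eta=1/2$ and $K_j=\lceil k_0(j+1)\rceil$. Keep only the walls with $1+A_0K_j\le D$. For small $c$, these cover all $n\in[2^{j_0},e^{cD}]$.

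If (b) failed, there would be densities $\lambda\le\varphi_i\le D_i$ and sample sizes $n_i\ge e^{iD_i}$ with $\mathbb P(c_{n_i}>c^*+\varepsilon)>\varepsilon$. Since $D_i\ge1$, we would have $n_i\to\infty$ and $D_i=o(k_{n_i})$. Both integrals in (2) would then vanish eventually along this sequence, contradicting Theorem 4.2. ∎

## 6 Conclusions

We have determined, for every Orlicz class of densities bounded below, the number of neighbors that $k$-nearest FMT\* needs for asymptotic optimality. The usual logarithmic rule is more than enough for each bounded density, and it just fails for the exponentially integrable class. Adding uniform samples to an arbitrary informed sampler therefore does not, by itself, guarantee even probabilistic completeness for $k$-nearest FMT\* or PRM\*.

Several questions remain. First, our counterexamples are worst-case constructions, and we have not studied how often learned samplers come close to them. Second, we have not optimized the dependence of the constants on $d$. Third, our results concern batch planners, and the thresholds for incremental planners such as $k$-nearest RRT\* may differ.

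## Appendix A: Proof of Lemma 4.3

**Construction.** Let $\kappa\in(0,1/2)$ be a small constant depending only on $d$, and put $p=2\kappa^d$. Tile the cube by closed cells of side $\ell=1/\lceil N^{1/d}/\kappa\rceil$ and diameter $\Delta=\sqrt d\,\ell$. Thus $\frac\kappa2N^{-1/d}\le\ell\le\kappa N^{-1/d}$. The *core* of a cell is the concentric ball of radius $\ell/10$.

The wall $W$ will be a union of cells with $x_{\rm init}\notin W$. Let $\psi=A_0k$ on the cores of these cells and $\psi=0$ elsewhere. Choose $A_0$ so that
$$A_0\zeta_d(\kappa/20)^d\ge\max\{4,\,8\log(1/p)\}.$$
A core of $W$ is *weak* if it contains at most $k+1$ samples. A sample in $W$ outside the cores is a *stray*. A cell of $W$ is *defective* if it has a weak core or contains a stray.

**Defects are rare.** We have $\varphi\le1$ on $W$ outside the cores. Hence $j$ given cells all contain strays with probability at most $(n\ell^d)^j\le p^j$.

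The number of samples in $j$ given cores is binomial, with mean at least $jk\max\{4,8\log(1/p)\}$. If all these cores are weak, that number is at most half its mean. By the Chernoff bound, this has probability at most $p^j$.

A given cell is therefore defective with probability at most $2p$, and
$$\mathbb P(2j\text{ given distinct cells are all defective})\le2\binom{2j}{j}p^j\le2(4p)^j.\tag{6}$$

**Paths must follow defects.** Consider a polygonal path in $G_k$ starting at $x_{\rm init}$. Let $q$ be a point of this path such that every cell meeting $\bar B(q;2\Delta)$ belongs to $W$. We claim that one of these cells is defective.

If $q$ lies on an edge with both ends in one core, follow the path backward until it leaves that core. It must do so, since $x_{\rm init}\notin W$. In all cases we obtain a point $q'$ with $\|q'-q\|\le\ell/5$, lying on an edge $\overline{xy}$ whose ends are not in a common core of $W$. Name the ends so that $y\in N(x)$. The ball $\bar B(x;\|x-y\|)$ contains at most $k+1$ points of $V$.

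Suppose that $\|x-y\|\ge\Delta$. Move $q'$ toward $x$ by $\min(\Delta,\|q'-x\|)$. The resulting point is within $\|x-y\|-\Delta$ of $x$ and within $2\Delta$ of $q$. Its cell lies in $\bar B(x;\|x-y\|)$, so that cell has a weak core.

Suppose instead that $\|x-y\|<\Delta$, so that $x,y\in\bar B(q;2\Delta)$. If neither of their cells is defective, then both points lie in cores, and the core of $x$ contains at least $k+2$ samples. This forces $\|x-y\|\le\ell/5$. Distinct cores are at least $4\ell/5$ apart, so $x$ and $y$ share a core. This contradiction proves the claim.

**Part (b).** Let $W$ consist of the cells that meet $\{x:2\Delta\le\|x-x_{\rm init}\|\le6\Delta\}$. A path to the goal has a point at distance $4\Delta$ from $x_{\rm init}$, so by the claim some cell is defective. There are at most $(14\sqrt d)^d$ cells in $W$. For small $\kappa$, the probability that one of them is defective is at most $1/2$.

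**Part (a).** Put $j=\lceil\log N\rceil$. Let $W$ be a slab of cells across the cube, with thickness between $(14j+7)\Delta$ and $(14j+8)\Delta$. For a suitable $C_0$, it fits in $I\times[0,1]^{d-1}$.

A path to the goal contains a subpath that crosses, and stays inside, the inner slab obtained by removing a layer of thickness $3\Delta$ from each side. Let $q_1$ be the start of this subpath. Recursively, let $q_{i+1}$ be its last point at distance $7\Delta$ from $q_i$. The slab is thick enough for $q_1,\dots,q_{2j}$ to exist, and these points are pairwise at least $7\Delta$ apart.

By the claim, each $\bar B(q_i;3\Delta)$ contains a defective cell. These $2j$ cells are distinct, and consecutive centers are within $13\Delta$. There are at most $\ell^{-d}$ choices for the first cell. For each later cell there are at most $C_d$ choices, where $C_d$ does not depend on $\kappa$. By (6), a crossing has probability at most
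$$2\ell^{-d}(4pC_d^2)^j.$$
Choose $\kappa$ so that $4pC_d^2\le e^{-3}$. The bound is then $O(N^{-2})$, which is at most $1/n$ for $N\ge N_0$. ∎

## Appendix B: Proofs for Lemmas 4.4–4.6

*Proof of Lemma 4.4.* Condition on $Y$ and $\theta$. By the Poisson void probability and Markov's inequality, a site is unusable with probability at most
$$p_0=\exp\big(-\beta\zeta_d(\varepsilon M)^d\big)+32\,a\,\zeta_d(10dM)^d,$$
where we used $K\ge k/8$. We can make $p_0$ arbitrarily small by choosing $M$ large and then $a$ small.

The states of sites at pairwise $\ell^\infty$ distance greater than $20d$ are independent. Any set of $j$ sites contains at least $j/(40d+1)^d$ such sites. There are at most $(3^de)^j$ ∗-connected sets of $j$ sites containing $s$. Hence, for small $p_0$,
$$\mathbb P(|\mathcal C(s)|\ge j)\le\big(3^de\,p_0^{1/(40d+1)^d}\big)^j\le\alpha^j.$$

If $s$ is not exposed, some cluster meets both rays from $s$ in the directions $\pm e_1$. Then $|\mathcal C(s+je_1)|\ge j+1$ for some $j\ge0$. This has probability at most $\sum_{j\ge0}\alpha^{j+1}\le2\alpha$.

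The last assertion is the detour argument used by Antal and Pisztora (1996). It relies on the following fact (Kesten, 1986, Lemma 2.23; see also Timár, 2013).

> Let $\mathcal C\subset\mathbb Z^d$ be finite and ∗-connected. Let $\partial\mathcal C$ be the set of sites that are ∗-adjacent to $\mathcal C$ and are joined to infinity by a lattice path avoiding $\mathcal C$. Then any two sites of $\partial\mathcal C$ are joined by a lattice path within $\partial\mathcal C$.

Exposed sites are usable, and a usable lattice neighbor of an exposed site is exposed. Walk along $\gamma$ until the next site lies in a cluster $\mathcal C$. The current site is exposed, so it belongs to $\partial\mathcal C$. The site following the last visit of $\gamma$ to $\mathcal C$ also belongs to $\partial\mathcal C$, because the rest of $\gamma$ avoids $\mathcal C$ and ends at an exposed site.

Join these two sites within $\partial\mathcal C$. All sites on this detour are usable, and hence exposed. Continue along $\gamma$ in the same way, and finally erase loops. ∎

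*Proof of Lemma 4.5.* Bisect each edge of $\pi$ recursively, stopping at a piece $I$ as soon as $\min_IR\ge10|I|$, where $|I|$ is its length. The process terminates because $R$ is positive and continuous. If $|I|<h$, the parent of $I$ failed the test, so $R<22|I|$ on $I$. Every piece therefore satisfies
$$|I|\le r(x)\le2.2\,|I|\qquad\text{for all }x\in I.\tag{7}$$

Call the endpoints of the pieces *anchors*. Distinct anchors satisfy
$$\|q-q'\|\ge r(q)/3.\tag{8}$$
For anchors on a common edge this follows from (7). Otherwise $q'$ lies on an edge that does not contain $q$. If $q$ is a lattice site, that edge is at distance at least $h$. If $q$ is not a lattice site, that edge is at least as far from $q$ as the nearer end of the edge containing $q$. So (8) holds in all cases, and the balls $B_q=B(q;\varepsilon r(q))$ are disjoint.

An anchor $q$ is *special* if $R(q)<11h$, and in that case $B_q\subseteq Z$. An anchor that is not special is a lattice site with $r(q)=h$, so $B_q$ contains a point $x_q$ of $P$. Let $E_\pi$ be the event that each special ball $B_q$ contains exactly one point $x_q$ of $S$, and that $S$ has no other point within distance $4h$ of $\pi$.

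**The chain is safe.** Assume $E_\pi$. If $q$ and $q'$ are the ends of a piece $I$, then (7) gives
$$\|x_q-x_{q'}\|\le(1+5\varepsilon)|I|\le1.5\,r(q).\tag{9}$$
Hence $B(x_q;2\|x_q-x_{q'}\|)\subseteq B(q;4r(q))\subseteq Q$. We count the points of $\Pi$ in $B(q;4r(q))$.

- It contains fewer than $K$ points of $Y$, since $4r(q)\le R(q)$.
- It contains at most $K$ points of $F$, since it lies within $5h$ of a usable site.
- It contains at most $61^d$ points of $S$. Each such point is $x_{q''}$ for an anchor $q''$. Since $r$ is $\frac1{10}$-Lipschitz, $\|q''-q\|\le5r(q)$ and $r(q'')\ge r(q)/2$. By (8) these anchors are $r(q)/6$-separated, and comparing volumes gives the bound.

Including the origin, the total is at most $2K+61^d+1\le k$. By symmetry, the step from $x_q$ to $x_{q'}$ is safe.

The first step, from the origin to $x_{p(0)}$, has length at most $2\sqrt d\,h$. Its two balls lie in $B(p(0);10dh)$. This ball contains at most $K$ points of $F$, and by (5) it contains fewer than $K$ points of $Y$ and no point of $S$. So the first step is safe as well. Summing (9) gives the stated length.

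**The probability of $E_\pi$.** Let $Z_\pi$ be the part of $Z$ within distance $4h$ of $\pi$. Since $S$ is Poisson,
$$\mathbb P(E_\pi)=e^{-\beta n\mu(Z_\pi)}\prod_{q\text{ special}}\beta n\,\mu(B_q).$$
On an edge $e$ within distance $4h$ of $Z$ we have $R<17h$, so $\int_eg\ge1$. Each such edge of $\pi$ accounts for at most $Ch^d$ of the volume of $Z_\pi$. As $nh^d=M^d$, it follows that $\beta n\mu(Z_\pi)\le C\int_\pi g$.

For a special anchor $q$, choose a piece $I$ ending at $q$. Then $R<12h$ on $I$, and by (7),
$$-\log\big(\beta n\mu(B_q)\big)\le C+d\log\frac h{r(q)}\le C\Big(\frac h{|I|}\Big)^{1/2}\le C\int_Ig.$$
Each piece is chosen at most twice. Adding these bounds gives $-\log\mathbb P(E_\pi)\le C_1\int_\pi g$. ∎

*Proof of Lemma 4.6.* If $R(x)<t\le1$, then $x$ lies in at least $K$ of the balls $B(y;t)$ with $y\in Y$. Therefore
$$\mu\{R<t\}\le\zeta_dt^d\,|Y|/K.$$
On $\{R<17h\}$ we have $r\ge R/17$. Split this set into the regions $17h2^{-j-1}\le R<17h2^{-j}$, $j\ge0$. Since $d>3/2$,
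$$\int_{\mathbb R^d}g\le C\,\frac{|Y|}K\,h^{1/2}\sum_{j\ge0}(h2^{-j})^{d-3/2}\le C\,\frac{|Y|}K\,h^{d-1}.$$

The lattice edges in each coordinate direction form parallel lines of spacing $h$, with a uniformly random shift. Averaging over $\theta$ gives
$$\mathbb E\Big[\sum_e\int_eg\ \Big|\ Y\Big]=d\,h^{1-d}\int_{\mathbb R^d}g\le C\,\frac{|Y|}K.$$
The lemma now follows from (4). ∎
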